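# Limits on the Accuracy of Linearly Combined Data Visualizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-visualization approximates the pairwise distances of a dataset by a weighted sum of the distance matrices of $K$ planar visualizations, with weights that may vary from sample to sample. We study how accurate such a sum can be when the visualizations are arbitrary. Suppose the data are Ahlfors regular of dimension $r>2$ down to a sufficiently small scale, and put $\alpha=(r+2)/(r-2)$. We prove that the loss of concordance is at least a constant times $(\kappa K)^{-\alpha}$, where $\kappa\ge1$ measures the size of the weights. For every such dataset in a fixed ambient dimension, this bound is attained up to $K^{o(1)}$ factors when $\kappa$ is any fixed power of $K$. Nonnegative weights attain it with $\kappa=K^{o(1)}$. The eigenscore method of Ma, Sun and Zou has loss at least $K^{-\alpha}$ up to logarithms, whichever visualizations it receives. In fixed ambient dimension, other nonnegative weights reach $K^{-3\alpha/2+o(1)}$ and signed weights beat every power of $K$, whereas no nonnegative weights beat order $K^{-2\alpha}$. The constructions use the noiseless data.

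*KEY WORDS*: data visualization; intrinsic dimension; lower bound; meta-visualization; metric embedding.

## 1 INTRODUCTION

A planar picture of a dataset of intrinsic dimension greater than two must distort its distances. Different pictures distort different distances, so it is natural to combine them. Ma, Sun and Zou (2022) do this by adding up the distance matrices of $K$ candidate visualizations. Each row has its own weights, called eigenscores. The resulting meta-distance is judged by its concordance with the truth, that is, by the cosines between its rows and the rows of the noiseless distance matrix.

Their theory models each row of a candidate as a multiple of the true row plus sub-Gaussian noise. It shows that the concordance tends to one under a signal strength condition, and that this condition is necessary in a Gaussian version of the model. Neither statement uses the fact that the rows of a candidate all come from one configuration in the plane. The authors close by asking how visualizations can be combined optimally.

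In this paper we study the limit that planarity itself imposes on weighted sums. We make no assumption on how the candidates are produced, and we allow both candidates and weights to depend on the truth. As a benchmark, adding the distance matrices of $K$ independent Gaussian projections gives expected concordance $1-O(1/K)$. We show that the room for improvement is governed by the intrinsic dimension $r$, through the exponent
$$\alpha=\frac{r+2}{r-2}.$$

### 1.1 Related Works

Consensus embeddings were studied by Viswanath and Madabhushi (2012), and more recently by An and Tang (2025) and Sun et al. (2026). Tomo and Yoneoka (2025) prove that the geometric median of independent embeddings concentrates around its population version. That target is itself a low-dimensional embedding, while ours is the distance matrix of the data.

Obstructions for a single embedding appear in Lui et al. (2018) and Snoeck, Bergam and Verma (2025). Bartal, Fandina and Larsen (2021) show that random projection is optimal for the stress of Euclidean embeddings. Their hard instances have dimension growing with the target dimension, so they do not address fixed $r$.

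The closest earlier results concern zonotopes. The Euclidean norm on $\mathbb R^r$ can be approximated by a sum of $K$ absolute values of linear functionals with relative error of order $K^{-(r+2)/(2(r-1))}$, and no better (Bourgain, Lindenstrauss and Milman, 1989; Matoušek, 1996; Siegel, 2023). This is the case of flat data, linear one-dimensional candidates, and weights common to all samples. We treat curved data, nonlinear planar candidates, and sample-wise weights.

Several of our tools are classical. The lower bounds use negative type (Schoenberg, 1938), spectral estimates for distance matrices in the spirit of Ball (1992), and the idea of rounding coordinates to obtain low rank, as in Alon and Pudlák (2003). The constructions use multipole expansions (Greengard and Rokhlin, 1987), shifted grids and padded partitions (Chan, 1998; Mendel and Naor, 2007), and the Hadamard code.

### 1.2 Main Contributions

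The following statements concern data that are regular of dimension $r>2$ down to a small enough scale. The lower bounds are independent of the ambient dimension. The upper bounds require it to be fixed.

- We prove the lower bound $c(\kappa K)^{-\alpha}$ for arbitrary candidates and real sample-wise weights, where $\kappa$ is an inflation factor of the weights (Theorem 1).
- We prove that the eigenscore method has loss at least $K^{-\alpha}$ up to logarithms, for all candidates (Theorem 2).
- We show that the exponents in Theorem 1 are sharp for every such dataset, and not only in the worst case (Theorem 3).
- We construct a combination with nonnegative sample-wise weights that beats every eigenscore combination, and every combination with common nonnegative weights, by a power of $K$ (Theorem 4).

## 2 RESULTS

### 2.1 General Model for Combining Visualizations

Let $X\subset\mathbb R^p$ be the $n$ noiseless samples, counted with multiplicity. Let $\mu$ be the uniform probability measure on $X$. Norms and inner products of functions on $X$ are taken in $L^2(\mu)$, and $F_x=F(x,\cdot)$ denotes a row of a matrix $F$. The true distance matrix is $P^*(x,y)=|x-y|$. We assume throughout:

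**(R)** The diameter of $X$ is at most one. There are $r>2$, $A\ge1$ and $t_0>0$ such that
$$A^{-1}t^r\le\mu\{y:|x-y|\le t\}\le At^r\qquad\text{for all }x\in X,\ t_0\le t\le1 .$$

For example, take independent samples from a density bounded above and below on a compact smooth $r$-dimensional submanifold of diameter at most one. By Chernoff's bound, (R) holds with high probability with $t_0\asymp(\log n/n)^{1/r}$. In this example, the conditions on $t_0$ below ask that $n$ exceed a power of $K$.

A *candidate* is any nonconstant map $u_k$ from the samples to $\mathbb R^2$. Its distance matrix is $P^{(k)}(x,y)=|u_k(x)-u_k(y)|$. A *combination* is a matrix with nonzero rows, given in the form
$$M(x,y)=\sum_{k=1}^K w_k(x)P^{(k)}(x,y),\qquad w_k(x)\in\mathbb R .$$
Its *loss* is one minus its mean concordance,
$$\mathcal L(M)=1-\mathbb E_x\cos\angle(M_x,P^*_x).$$
Its *inflation* is
$$\kappa(M)=\Bigg[\sum_{k=1}^K\bigg(\mathbb E_x\frac{w_k(x)^2\|P^{(k)}_x\|^2}{\|M_x\|^2}\bigg)^{1/2}\Bigg]^2 .$$

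The inflation is large when the summands nearly cancel, or when different samples rely on different candidates. The triangle inequality gives $\kappa(M)\ge1$. For nonnegative weights we have $\sum_kw_k(x)^2\|P_x^{(k)}\|^2\le\|M_x\|^2$, so $\kappa(M)\le K$ by the Cauchy–Schwarz inequality.

To recall the method of Ma, Sun and Zou, let $\bar P^{(k)}_x=P^{(k)}_x/\|P^{(k)}_x\|$, and let $G_x$ be the $K\times K$ Gram matrix of these rows. The eigenscores $\hat s(x)$ are the absolute values of the entries of a leading unit eigenvector of $G_x$. The *eigenscore meta-distance* has rows $\sum_k\hat s_k(x)\bar P^{(k)}_x$. The *naive meta-distance* has rows $K^{-1}\sum_k\bar P^{(k)}_x$. We call weights *common* if $w_k(x)$ does not depend on $x$.

### 2.2 Lower Bound for Arbitrary Candidates and Weights

Our first theorem applies to every combination. It is proved in Section A.2 of the Supplement.

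**Theorem 1.** *Under (R), there is $c=c(r,A)>0$ with the following property. If $K,\kappa\ge1$ and $t_0\le c(\kappa K)^{-1/(r-2)}$, then every combination of at most $K$ candidates with inflation at most $\kappa$ satisfies*
$$\mathcal L(M)\ge c\,(\kappa K)^{-\alpha}.$$
*In particular, if $t_0\le cK^{-2/(r-2)}$, then $\mathcal L(M)\ge cK^{-2\alpha}$ for all nonnegative weights.*

The exponent comes from comparing two counts. At resolution $\varepsilon$ the data occupy about $\varepsilon^{-r}$ cells, while $K$ planar pictures of unit size offer about $K\varepsilon^{-2}$ pixels. The pixels run out at $\varepsilon\asymp K^{-1/(r-2)}$. An error of size $\varepsilon$ on a fraction $\varepsilon^r$ of the pairs then costs $\varepsilon^{r+2}\asymp K^{-\alpha}$.

### 2.3 Limitations of Spectral Weighting

The eigenscore meta-distance has $\kappa(M)\le\mathbb E_x[K/\lambda_1(G_x)]$. Theorem 1 therefore gives loss at least of order $K^{-\alpha}$ whenever the leading eigenvalues carry a fixed share of the trace. The next theorem, proved in Section A.3, removes this proviso at a logarithmic cost.

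**Theorem 2.** *Under (R), there is $c=c(r,A)>0$ with the following property. Let $K\ge3$ and $t_0\le c(K\log^7K)^{-1/(r-2)}$. Given any $K$ candidates, let $M$ be their eigenscore meta-distance, their naive meta-distance, or any combination with common nonnegative weights. Then*
$$\mathcal L(M)\ge c\,K^{-\alpha}(\log K)^{-7\alpha-2}.$$

### 2.4 Sharpness of the Lower Bound

The dependence on both $K$ and $\kappa$ in Theorem 1 is optimal up to arbitrarily small powers of $K$.

**Theorem 3.** *Fix $\gamma\ge0$ and $\tau>0$. Suppose that (R) holds, $K\ge K_0(r,A,p,\gamma,\tau)$, and $t_0\le K^{-(1+\gamma)/(r-2)}$. Then some combination of at most $K$ candidates satisfies*
$$\kappa(M)\le K^{\gamma+\tau},\qquad \mathcal L(M)\le K^{-(1+\gamma)\alpha+\tau}.$$
*For $\gamma=0$ the weights can be taken nonnegative.*

Since $\gamma$ is arbitrary, signed weights achieve every polynomial rate once $t_0$ is small enough. By Theorem 1, nonnegative weights do not.

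### 2.5 Benefits of Sample-wise Weights

Even among nonnegative weights, the inflation cannot be dropped from Theorem 1.

**Theorem 4.** *Fix $\tau>0$. Suppose that (R) holds, $K\ge K_0(r,A,p,\tau)$, and $t_0\le K^{-3/(2(r-2))}$. Then some combination of at most $K$ candidates with nonnegative weights satisfies*
$$\mathcal L(M)\le K^{-3\alpha/2+\tau}.$$

Theorems 3 and 4 are proved in Section A.4. Together, Theorems 2 and 4 show that letting nonnegative weights depend on the sample gains at least a factor $K^{\alpha/2-o(1)}$ over common ones. They also show that eigenscores cannot realize this gain, whatever the candidates. For $r=3$, the eigenscore loss is at least $K^{-5}$ up to logarithms, while nonnegative weights reach $K^{-7.5+o(1)}$.

## 3 DISCUSSION

For regular data in a fixed ambient dimension, Theorems 1 and 3 determine the optimal exponent of a weighted sum at each polynomial level of inflation. Two questions remain open. For nonnegative weights with unrestricted inflation, we only locate the exponent in $[3\alpha/2,\,2\alpha]$. We also do not know whether some choice of candidates lets the eigenscore method attain the exponent $\alpha$.

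Our constructions use the noiseless data and require very large $K$. They identify what a meta-distance can represent, and are not proposed as estimators. The lower bounds apply to every estimator of the stated form, since they hold for each realization of the candidates and weights.

Linearity of the combination is essential. For the $\lceil p/2\rceil$ projections onto disjoint pairs of coordinates, the square root of the sum of squared distances recovers $P^*$ exactly. Planarity enters Theorem 1 only through a count of grid points. For candidates in $\mathbb R^d$ with $d<r$, the same proof gives $c(\kappa^{d/2}K)^{-(r+2)/(r-d)}$ when $t_0$ is small enough. For $d=1$ and bounded $\kappa$, this is the square of the zonotope rate, now for nonlinear maps.

# Supplement

## A Proof of Main Theorems

### A.1 Notations

A matrix $F$ acts on $L^2(\mu)$ by $(Ff)(x)=\mathbb E_yF(x,y)f(y)$. We write $\|F\|$, $\|F\|_{HS}$ and $\|F\|_*$ for its operator, Hilbert–Schmidt and nuclear norms. Thus $\|F\|_{HS}^2=\mathbb E_{x,y}F(x,y)^2$. In the lower bounds, $c$ and $C$ denote positive constants depending only on $r$ and $A$.

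In all four theorems we may assume $t_0\le(2A)^{-1/r}$. Then (R) gives $c\le\|P^*_x\|\le1$ for every $x$. Rescaling the rows of $M$ by positive factors changes neither loss nor inflation. In Sections A.2 and A.3 we rescale so that $\|M_x\|=\|P^*_x\|$, which gives
$$\|M-P^*\|_{HS}^2\le2\mathcal L(M).\tag{A.1}$$

### A.2 General Lower Bound: Proof of Theorem 1

We use two lemmas, proved in Section A.5. The first says that $P^*$ is far from any matrix of low rank plus one of small nuclear norm. The second splits a planar distance matrix in exactly this way.

**Lemma 1.** *There is $c_0=c_0(r,A)>0$ with the following property. Let $t_0\le\varepsilon\le1$, and let $S\subset X$ have $\mu(S)=\beta>0$. If matrices $Q,R$ supported on $S\times S$ satisfy*
$$\operatorname{rank}Q+1\le c_0\beta^2\varepsilon^{-r},\qquad\|R\|_*\le c_0\beta^2\varepsilon,$$
*then $\|P^*1_{S\times S}-Q-R\|_{HS}^2\ge c_0\beta^2\varepsilon^{r+2}$.*

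**Lemma 2.** *Let $u,\pi:X\to\mathbb R^2$, where $\pi$ takes at most $N$ values, and put $e=|u-\pi|$. For any functions $f,g$ on $X$, the matrix $f(x)|u(x)-u(y)|g(y)$ equals $Q+R$, with*
$$\operatorname{rank}Q\le2N,\qquad\|R\|_*\le2\|f\sqrt e\|\,\|g\sqrt e\|.$$

Translate and scale each candidate so that $\mathbb Eu_k=0$ and $\mathbb E|u_k|^2=1$. Then
$$\rho_k(x):=\|P^{(k)}_x\|=(1+|u_k(x)|^2)^{1/2},\qquad\|\rho_k\|=\sqrt2.$$
Since $\|M_x\|\le1$, we also have $\sum_k\|w_k\rho_k\|\le\sqrt\kappa$.

Fix $q\ge1$ and consider a sample with $2^j\le\rho_k(x)<2^{j+1}$. If $2^j\le q$, round $u_k(x)$ to the square grid of mesh $4^j/q$. Otherwise round it to the origin. In both cases the rounding error is at most $\rho_k(x)^2/q$. The number of values used is at most $1+C\sum_{j\ge0}q^24^{-j}\le Cq^2$.

Apply Lemma 2 with $f=w_k$ and $g=1$, and sum over $k$. This gives $M=Q+R$ with
$$\operatorname{rank}Q\le CKq^2,\qquad\|R\|_*\le3\sqrt\kappa/q.$$
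Take $q=3\sqrt\kappa/(c_0\varepsilon)$ and $\varepsilon=c(\kappa K)^{-1/(r-2)}$. For small $c$, Lemma 1 applies with $S=X$. By (A.1), $2\mathcal L(M)\ge c_0\varepsilon^{r+2}$, which is the first claim. The second follows from $\kappa(M)\le K$. ∎

### A.3 Limitations of Spectral Weighting: Proof of Theorem 2

Since $\alpha>1$, we may assume $\mathcal L(M)\le1/(8K)$. Now normalize the candidates by $\mathbb Eu_k=0$ and $\mathbb E|u_k|=1$. Put
$$a_k(x)=\mathbb E_yP^{(k)}(x,y),\qquad\ell_k(x)=a_k(x)/\|P_x^{(k)}\|=\langle\bar P^{(k)}_x,1\rangle .$$
We have $a_k\ge\max(|u_k|,1-|u_k|)$, so
$$(1+|u_k|)/3\le a_k\le1+|u_k|.$$
Also $\|P^{(k)}_x\|^2=|u_k(x)|^2+\mathbb E|u_k|^2$, with $\mathbb E|u_k|^2\ge1$.

Call a positive function *$k$-tame* if it varies by at most a factor $C$ on every set where $1+|u_k|$ varies by at most a factor 4. Then $a_k$, $\|P^{(k)}_x\|$ and $\ell_k$ are $k$-tame. By Markov's inequality, the set $X_0=\{x:\max_k|u_k(x)|\le4K\}$ has mass at least $3/4$.

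**Majorizing the weights.** We find $S\subset X_0$ with $\beta=\mu(S)\ge c/\log K$, and $k$-tame functions $\tilde w_k$, such that the rescaled weights satisfy
$$0\le w_k\le\tilde w_k,\qquad\sum_k\tilde w_ka_k\le C\qquad\text{on }S.\tag{A.2}$$

*Eigenscores.* Let $z(x)=\lambda_1(G_x)\in[1,K]$ and $\bar M_x=M_x/\|M_x\|$. Since $G_x$ has nonnegative entries, $\hat s(x)$ also maximizes the Rayleigh quotient, so it is a leading eigenvector. It follows that
$$\bar M_x=z(x)^{-1}\sum_k\langle\bar P^{(k)}_x,\bar M_x\rangle\,\bar P^{(k)}_x .$$
Moreover $\sum_k\ell_k(x)^2\le z(x)$, because the constant function 1 is a unit vector.

Let $\bar P^*_x=P^*_x/\|P^*_x\|$, whose entries are at most $C$. By Markov's inequality, $\|\bar M_x-\bar P^*_x\|\le K^{-1/2}$ on a set of mass at least $3/4$. On that set $\langle\bar P^{(k)}_x,\bar M_x\rangle\le C\ell_k(x)+K^{-1/2}$. Its intersection with $X_0$ contains a set $S$ of mass at least $c/\log K$ on which $\Lambda\le z<2\Lambda$, for some $\Lambda\ge1$. Take
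$$\tilde w_k(x)=\frac{C\ell_k(x)+K^{-1/2}}{\Lambda\|P^{(k)}_x\|}.$$
Then $w_k\le\tilde w_k$ and $\sum_k\tilde w_ka_k\le(Cz+\sqrt z)/\Lambda\le C$ on $S$.

*Naive meta-distance.* Let $z(x)=\|\sum_k\bar P^{(k)}_x\|\in[1,K]$. Choose $S\subset X_0$ of mass at least $c/\log K$ on which $\Lambda\le z<2\Lambda$. Take $\tilde w_k(x)=1/(\Lambda\|P^{(k)}_x\|)$. Then (A.2) follows from $\sum_k\ell_k\le z$.

*Common weights.* Discard the candidates of weight zero. Before rescaling, the combination $M^0=\sum_kw^0_kP^{(k)}$ is a pseudometric. Let its smallest row norm $\nu$ be attained at $x_0$. Since $\|M^0_x\|\le M^0(x,x_0)+\nu$, we have $\|M^0_x\|\le3\nu$ on a set of mass at least $3/4$. Let $S$ be its intersection with $X_0$, and take $\tilde w_k=w^0_k/\nu$.

**Splitting each candidate.** For each $k$, divide $S$ into the $O(\log K)$ shells
$$S_j=\{x\in S:2^j\le1+|u_k(x)|<2^{j+1}\}.$$
We treat each block $S_j\times S_{j'}$ of $w_kP^{(k)}$ separately.

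If $|j-j'|\le1$, apply Lemma 2 with a grid of mesh $2^j/q$, where $q\ge1$. The block is a matrix of rank at most $Cq^2$ plus a remainder. By tameness, the nuclear norm of the remainder is at most
$$Cq^{-1}2^j\big(\max_{S_j}\tilde w_k\big)\,\mu(S_j\cup S_{j'})\le Cq^{-1}\,\mathbb E\big[\tilde w_ka_k1_{S_j\cup S_{j'}}\big].$$
By (A.2), these bounds sum to at most $C/q$ over all $k,j,j'$.

If $|j-j'|\ge2$, regard the two positions as complex numbers $\zeta,\zeta'$, with $\zeta'$ in the outer shell. Then $|\zeta/\zeta'|\le1/2$, and
$$|\zeta-\zeta'|=|\zeta'|\,(1-\zeta/\zeta')^{1/2}\,(1-\bar\zeta/\bar\zeta')^{1/2}.$$
Truncating both binomial series after $N$ terms gives rank at most $N^2$ and entrywise relative error at most $C2^{-N}$. All summands of $M$ are nonnegative, so the total truncation error is entrywise at most $C2^{-N}M$.

**Completing the proof.** We have written $M1_{S\times S}=Q+R+R'$, where
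$$\operatorname{rank}Q\le CK(q^2\log K+N^2\log^2K),\qquad\|R\|_*\le C/q,\qquad\|R'\|_{HS}\le C2^{-N}.$$
Take $q=C\varepsilon^{-1}\log^2K$ and $\varepsilon=c(K\log^7K)^{-1/(r-2)}$. Take $N\le C\log(1/\varepsilon)$ large enough that $\|R'\|_{HS}^2\le c_0\beta^2\varepsilon^{r+2}/4$. Then $\operatorname{rank}Q\le CK\varepsilon^{-2}\log^5K$, so Lemma 1 applies for small $c$. With (A.1), it gives $2\mathcal L(M)\ge c_0\beta^2\varepsilon^{r+2}/4$, as required. ∎

### A.4 Sharpness and Sample-wise Weights: Proof of Theorems 3 and 4

The construction has three steps. We first represent distances on trees that branch like the plane. From these we obtain trees that branch like an $r$-dimensional set. From those we obtain the Euclidean distances.

**Parameters.** Fix a small $\tau_0>0$. Let $C_0$ be a large absolute even integer. Let $\lambda=C_0b$, where the integer $b\ge C_0$ is large in terms of $\tau_0,p,r,A$. For an integer $J\to\infty$, put
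$$t_j=\lambda^{-j}\ \ (j\ge1),\qquad\varepsilon=t_J,\qquad H=\varepsilon^{-(r-2)},\qquad h=\lceil\tau_0J\rceil,\qquad m=\lambda^{h/2}.$$
Constants in $O(\cdot)$ may depend on all the fixed parameters. They do not depend on $J$, on the dataset, or on the partitions and subsets below.

A quantity is *mild* if it is at most $\varepsilon^{-C\tau_0}$ for large $J$, with $C$ depending only on $p$ and $r$. Thus $\lambda^h$ and all fixed powers of $J$ are mild. So is $C_1^J$ for each constant $C_1(p,r,A)$ that occurs, by the choice of $b$.

We write $F\doteq F'$ if, for any prescribed constant $N$, the construction can be run so that the entries of $F$ and $F'$ differ by at most $\varepsilon^N$ for large $J$. The exponents in mild bounds will not depend on $N$. Errors will only be amplified by fixed powers of $1/\varepsilon$, which preserves $\doteq$.

A matrix $F$ is *$(k,\omega)$-drawable* if
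$$F(x,y)\doteq\sum_lw_l(x)|u_l(x)-u_l(y)|,\qquad w_l\ge0,\quad u_l:X\to\mathbb R^2,$$
with at most a mild multiple of $k$ terms, and with *cost* $\sum_l\|w_l\|_\infty\operatorname{diam}u_l(X)$ at most a mild multiple of $\omega$. Numbers of terms and costs add under sums. Multiplying by a function $f(x)\ge0$ multiplies the cost by at most $\|f\|_\infty$.

An *expansion* of $F$ on a set of pairs is a relation $F(x,y)\doteq\sum_lf_l(x)1_{E_l}(y)$ on that set, with a mild number of terms. Its *norm* is $\max_x\sum_l|f_l(x)|$. It is *positive* if all $f_l\ge0$. The next lemma is proved in Section A.5.

**Lemma 3.** *Let $\chi$ be a function on $X$ with a mild number of values.*

1. *A matrix $g_{\chi(x)}(y)$ with entries in $[0,1]$ has a positive expansion of norm at most one.*
2. *If $F$ has an expansion of norm at most $\nu$, then $F+\nu$ has a positive expansion of norm at most $2\nu$.*
3. *There is a constant $D_p$ with the following property. Suppose that, on a set of pairs, vectors in $\mathbb R^p$ satisfy $|\xi(x)|\le\rho\le1$ and $|\zeta_{\chi(x)}(y)|\ge D_p\rho$. Then $|\xi(x)-\zeta_{\chi(x)}(y)|-|\zeta_{\chi(x)}(y)|$ has an expansion there of norm at most $D_p\rho$.*

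A *hierarchy* of depth $\ell$ is a sequence of successively finer partitions $\mathcal P_0=\{X\},\mathcal P_1,\dots,\mathcal P_\ell$. A pair has *class $j$* if it is first separated in $\mathcal P_j$.

**Step 1: trees that branch like the plane.**

**Lemma 4.** *Consider a hierarchy of depth $\ell\le rJ$ in which each cell has at most $b^2$ children. Let $e_j(x,y)$ be the indicator of class $j$. If $J^{-2}\le c_j(x)\le J$ for all $j$ and $x$, then $\sum_jc_j(x)t_je_j(x,y)$ is $(1,1)$-drawable.*

*Proof.* We use displacements whose effect can be controlled nearby, while remaining essentially unchanged far away.

Fix a large integer $n_0\ge3$ and let $W\sim\mathrm{Binomial}(n_0,1/2)$. Let $Z_1$ and $Z_0$ be independent, distributed as $2^{n_0-2}(W-1)$ conditioned on $W$ being even and odd, respectively. Their moments of order less than $n_0$ agree, because the $n_0$-th finite difference annihilates polynomials of lower degree. Since $\sum_i(-1)^i\binom{n_0}{i}|i-1|=2$, we have
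$$\mathbb E|Z_1|=z_0+1,\qquad\text{where }z_0:=\mathbb E|Z_0|>0.$$

Label the children of each cell by distinct digits in $\{0,\dots,b-1\}^2$, so that a sample $x$ has digits $\sigma_1(x),\dots,\sigma_\ell(x)$. For a level $j$, set
$$g=\max(j-h,0),\qquad\pi(x)=m^{-1}\sum_{i\le g}t_i\sigma_i(x),\qquad\chi(x)=(\sigma_{g+1}(x),\dots,\sigma_j(x)).$$
The *color* $\chi(x)$ takes a mild number of values. Let $Y_\chi$ consist of the samples whose color differs from $\chi$ in the last digit and in no other. For $E\subset X$, define the random map
$$u_{\chi,E}(y)=\pi(y)+t_j1_{Y_\chi}(y)\,(Z_{1_E(y)},0),$$
and put
$$\Psi_{j,E}(x,y)=\mathbb E_Z|u_{\chi(x),E}(x)-u_{\chi(x),E}(y)|.$$
This matrix is $(1,1)$-drawable, with one term for each color and each outcome of $(Z_0,Z_1)$. Note that $u_{\chi(x),E}(x)=\pi(x)$.

If $x$ and $y$ share a cell of $\mathcal P_g$, then $\pi(x)=\pi(y)$, and hence
$$\Psi_{j,E}(x,y)=t_je_j(x,y)\big(z_0+1_E(y)\big).\tag{A.3}$$

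Now suppose the pair has class $i\le g$, so that $t_i\ge m^2t_j$. The tail $\xi(x)=m^{-1}\sum_{i<i'\le g}t_{i'}\sigma_{i'}(x)$ has length at most $\rho=2t_i/(C_0m)$. Therefore $|\pi(x)-\pi(y)|\ge t_i/(2m)\ge mt_j/2$. Taylor's theorem and the matching moments give $|\Psi_{j,E}-\Psi_{j,\emptyset}|=O(t_jm^{1-n_0})$. Taking $n_0$ large, we obtain
$$\Psi_{j,E}\doteq\Psi_{j,\emptyset}\qquad\text{on class }i\le g.\tag{A.4}$$
On this class $\Psi_{j,\emptyset}=\mathbb E_Z|\xi(x)-\zeta|$, where
$$\zeta=m^{-1}t_i\big(\sigma_i(y)-\sigma_i(x)\big)+\xi(y)+t_j1_{Y_{\chi(x)}}(y)(Z_0,0).$$
The vector $\zeta$ depends on $x$ only through $(\sigma_i(x),\chi(x))$. For large $C_0$ it satisfies $D_2\rho\le t_i/(2m)\le|\zeta|=O(t_i/m)$. By parts 1 and 3 of Lemma 3,
$$\Psi_{j,\emptyset}\text{ has an expansion of norm }O(t_i/m)\text{ on class }i\le g.\tag{A.5}$$

For $j=\ell,\dots,1$, we now choose $S_j=\sum_lf_l(x)\Psi_{j,E_l}$ with $f_l\ge0$ and $W_j(x):=\sum_lf_l(x)\le J/z_0$. Suppose that $S_{j'}$ has been chosen for all $j'>j$. By (A.3) and (A.4), on class $j$ we have
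$$\sum_{j'>j}S_{j'}\doteq\sum_{j'\ge j+h}W_{j'}(x)\Psi_{j',\emptyset}.$$
By (A.5), this has an expansion of norm at most $\nu t_j$, where $\nu=O(J^2/m)$. Its number of terms does not depend on the number of terms in the $S_{j'}$. So one mild bound serves for all levels.

By part 2 of Lemma 3, on class $j$ we can write
$$\nu-t_j^{-1}\sum_{j'>j}S_{j'}\doteq\sum_{l\ge1}f_l(x)1_{E_l}(y),\qquad f_l\ge0,\quad\sum_{l\ge1}f_l\le2\nu .$$
Add the term $E_0=\emptyset$ with $f_0=(c_j-\nu)/z_0-\sum_{l\ge1}f_l$. This is nonnegative for large $J$, since $c_j\ge J^{-2}$ and $m$ grows exponentially in $J$. Then $W_j=(c_j-\nu)/z_0\le J/z_0$, and (A.3) gives $\sum_{j'\ge j}S_{j'}\doteq c_jt_j$ on class $j$.

Finally, $S_j$ vanishes on all pairs that share a cell of $\mathcal P_j$, so it does not disturb the classes already treated. Thus $\sum_jS_j$ is the required representation. ∎

**Step 2: trees that branch like the data.**

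**Lemma 5.** *Consider a hierarchy of depth $\ell\le J$ in which each cell has at most $A_1\lambda^r$ children, where $A_1=A_1(p,r,A)\ge1$. Let $\Delta_j(x,y)$ indicate that $\mathcal P_j$ separates $x$ and $y$, and put $V=\sum_{j=1}^\ell t_j\Delta_j$. Then:*

- *(a) $V$ is $(H,1)$-drawable.*
- *(b) If signed weights are allowed, $V$ is $(H/B,\sqrt B)$-drawable for every $1\le B\le H$.*
- *(c) $V$ is $(H^{2/3},H)$-drawable.*

*Proof.* Label the children of each cell by distinct pairs $(\sigma_j,a_j)$, where $\sigma_j$ takes $b^2$ values and $a_j$ takes $\lceil A_1C_0^2\lambda^{r-2}\rceil$ values. The digits $\sigma_j$ alone define a hierarchy to which Lemma 4 applies. Let $e_j$ be its class indicators, and put
$$\delta_j=\sum_{i\le j}e_i,\qquad U_j=\sum_{i\le j}t_ie_i,\qquad\eta=J^{-2}.$$

It suffices to draw, for each $j$, a matrix
$$\Theta_j=t_j(\Delta_j-\delta_j)+v_j(x)U_j,\qquad0\le v_j\le4\eta .\tag{A.6}$$
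Indeed, then $V-\sum_j\Theta_j=\sum_ic_i(x)t_ie_i$, with $c_i=\sum_{j\ge i}(t_j/t_i-v_j)\in[1/2,2]$. Lemma 4 draws this remainder.

Fix $j$. The label $a=(a_1,\dots,a_j)$ takes at most a mild multiple of $H$ values, and
$$\Delta_j-\delta_j=(1-\delta_j)\,1[a(x)\ne a(y)].$$
Write $\operatorname{cut}_E(x,y)=|1_E(x)-1_E(y)|$. Take the first $j$ levels of the $\sigma$-hierarchy, and then split every cell by $E$. Lemma 4 shows that
$$t_j(1-\delta_j)\operatorname{cut}_E+\eta U_j\tag{A.7}$$
is $(1,1)$-drawable.

*Proof of (a).* Identify the labels with distinct vectors in a vector space over $\mathbb F_2$ of the least possible dimension. For each vector $s$, let $E_s=\{y:\langle s,a(y)\rangle=1\}$. The average of $\operatorname{cut}_{E_s}$ over $s$ is $\frac121[a(x)\ne a(y)]$. Twice the average of (A.7) therefore has the form (A.6), and its cost is mild.

For the other two parts, write $a=(a',a'')$, where $a'$ takes at most $\lceil B\rceil$ values and $a''$ takes at most a mild multiple of $H/B$ values. Let $I(x,y)=1[a'(x)=a'(y)]$. Let $d\ge0$ be the least integer with $b^{2d}\ge B$, and put $\theta=\lambda^{-d}$. Then $d\le(r-2)J+1$, and $\theta^{-1}=C_0^db^d$ is at most a mild multiple of $\sqrt B$.

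After level $j$, insert $d$ levels that spell $a'$ in base $b^2$, and then split by $E$. Lemma 4 shows that
$$t_j(1-\delta_j)\big\{\theta I\operatorname{cut}_E+\eta\varphi\big\}+\eta U_j\tag{A.8}$$
is $(1,1)$-drawable. Here $\varphi=\lambda^{-i}$ if $a'(x)$ and $a'(y)$ first differ in digit $i$, and $\varphi=0$ if they agree.

*Proof of (b).* Subtract from (A.8) the same matrix with $E=\emptyset$. Average as in (a), using the labels $a''$, and multiply by $2/\theta$. This gives $t_j(1-\delta_j)I\,1[a''(x)\ne a''(y)]$ with the stated number of terms and cost.

The remaining part $t_j(1-\delta_j)(1-I)$ equals $\sum_{i=1}^d\lambda^it_{j+i}e'_{j+i}$, where the $e'_{j+i}$ are the class indicators of the inserted levels. Each $t_{j+i}e'_{j+i}$ is a difference of two matrices from Lemma 4, and $\lambda^i\le\theta^{-1}$. This yields (A.6) with $v_j=0$.

*Proof of (c).* Take $B=H^{1/3}$. We approximate $1[a''(x)\ne a''(y)]$ by a short code, and correct the error using (A.8).

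Choose $L=O(\theta^{-2}J)$ independent uniformly random subsets $F_1,\dots,F_L$ of the values of $a''$. By Hoeffding's inequality and a union bound, we can fix them so that any two distinct values are separated by a fraction in $[\frac12-\frac\theta4,\frac12+\frac\theta4]$ of the sets. Let $\psi(x,y)$ be the fraction separating $a''(x)$ from $a''(y)$, divided by $\frac12+\frac\theta4$. Then
$$\psi'=\theta^{-1}\big(1[a''(x)\ne a''(y)]-\psi\big)\in[0,1],$$
and we have the identity
$$1[a(x)\ne a(y)]=I\psi+(\theta I\psi'+\eta\varphi)+(1-I-\eta\varphi).$$
We draw the three terms in turn, each multiplied by $t_j(1-\delta_j)$.

For the first term, let $s$ be a value of $a'$, and let $F$ be one of the $F_i$ or its complement. Use (A.7) with $E=\{y:a'(y)=s,\ a''(y)\in F\}$ and row weight
$$\frac{1[a'(x)=s,\ a''(x)\notin F]}{L(\frac12+\frac\theta4)}.$$
This takes at most $2\lceil B\rceil L$ matrices, a mild multiple of $B^2$. Their total weight in each row is at most 2.

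For the second term, fix a value $s$ of $a''(x)$. On these rows $\psi'$ is a function of $y$ alone, and it vanishes where $a''(y)=s$. Its first $O(J)$ binary digits give $\psi'\doteq\sum_{i\ge1}2^{-i}1_{E_i}(y)$, where no $E_i$ contains a sample with $a''=s$. Hence $1_{E_i}(y)=\operatorname{cut}_{E_i}(x,y)$ on these rows. Use (A.8) with $E=E_i$ and row weight $2^{-i}1[a''(x)=s]$. This takes a mild multiple of $H/B=B^2$ matrices. Their total weight in each row is at most 1, and is $\doteq1$.

The third term has entries in $[0,1]$, depends on $x$ only through $a'(x)$, and vanishes when $a'(x)=a'(y)$. The same binary argument, now with (A.7), uses a mild multiple of $B$ matrices, of total row weight at most 1.

The sum of the three parts has the form (A.6). It uses a mild multiple of $B^2=H^{2/3}$ matrices, each with weight at most 2. ∎

**Step 3: Euclidean distances.** Assume $t_0\le\varepsilon$. Consider the $2^{pJ}$ shifts $s\in\mathbb R^p$ whose coordinates have the form $\sum_{j=1}^J\iota_jt_j/2$, with $\iota_j\in\{0,1\}$. Each shift defines nested grids $s+t_j\mathbb Z^p$. Call $x$ *padded* if, for every $1\le j\le J$, it lies at distance at least $t_j/4$ from the boundary of its level-$j$ cube.

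Every $x$ is padded for some shift. In each coordinate, choose $\iota_J,\dots,\iota_1$ in this order. One of the two values of $\iota_j$ gives padding at level $j$. The later choices move that grid by multiples of $t_j$, because $\lambda$ is even.

Assign each row to a shift for which it is padded. The number of shifts is mild, so we may treat one shift at a time and give weight zero to the other rows.

Let $\mathcal P_0=\{X\}$, and let $\mathcal P_j$ be the partition into level-$j$ cubes for $1\le j\le J$. Each cell has at most $A_1\lambda^r$ children. To see this, pick one sample in each child. The balls of radius $t_j$ around these samples overlap at most $4^p$ times and lie in a ball of radius $(\sqrt p+1)\lambda t_j$. Now apply (R).

Fix $j$ and put $g=\max(j-h,0)$. Let $o(x)$ be the lower corner of the level-$g$ cube of $x$, with $o\equiv0$ if $g=0$. Let the color $\chi(x)$ be the lower corner of the level-$(j+1)$ cube of $x$, minus $o(x)$. There are $O(\lambda^{ph})$ colors, a mild number. For two samples in one cell of $\mathcal P_g$, the colors determine whether the pair has class $j$. So there are sets $Y_\chi$, containing no sample of color $\chi$, such that this happens exactly when $y\in Y_{\chi(x)}$.

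On class $j$ we have $x-y=\xi(x)-\zeta$, where
$$\xi(x)=x-o(x)-\chi(x),\qquad\zeta=y-o(y)-\chi(x).$$
Here $|\xi(x)|\le\sqrt p\,t_j/\lambda$. For padded $x$ and large $\lambda$, we have $t_j/5\le|\zeta|=O(t_j)$. By part 3 of Lemma 3, $P^*-|\zeta|$ has an expansion of norm at most $t_j/10$. For any function $0\le\vartheta(x)\le t_j/10$, write
$$P^*-\vartheta(x)=\Big(|\zeta|-\frac{t_j}5\Big)+\Big(P^*-|\zeta|+\frac{t_j}{10}\Big)+\Big(\frac{t_j}{10}-\vartheta(x)\Big).$$
By parts 1 and 2 of Lemma 3, this has a positive expansion $\sum_lf_l(x)1_{E_l}(y)$ on class $j$, of norm $O(t_j)$. The bound on its number of terms does not depend on $\vartheta$.

Split each term according to the color $\chi$ of $x$, and intersect its set $E_l$ with $Y_\chi$. Then $f_l$ vanishes on $E_l$. Moreover, the expansion vanishes on all pairs that share a cell of $\mathcal P_g$ but do not have class $j$.

Let $V^E$ be the matrix of Lemma 5 for the hierarchy $\mathcal P_0,\dots,\mathcal P_g$ followed by the split by $E$. Within a cell of $\mathcal P_g$ it equals $t_{g+1}\operatorname{cut}_E$. On class $i\le g$ it equals the constant $t_i+\dots+t_{g+1}\le2t_i$. Therefore the matrix
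$$T_j=t_{g+1}^{-1}\sum_lf_l(x)V^{E_l}$$
has the following properties:

- On class $j$, we have $T_j\doteq P^*-\vartheta(x)$.
- On class $i\le g$, it is a nonnegative function of $x$ alone, of size $O(t_it_j/t_{g+1})=O(t_i/m^2)$.
- On all other pairs it is zero.

Construct $T_J,\dots,T_1$ in this order. At level $j$, let $\vartheta(x)$ be the value of $\sum_{j'>j}T_{j'}$ on class $j$. It is $O(Jt_j/m^2)\le t_j/10$, as required. Then $\sum_jT_j\doteq P^*$ on pairs separated by $\mathcal P_J$, and $\sum_jT_j=0$ on the other pairs. This sum consists of a mild number of matrices $V^E$, with nonnegative row weights of size $O(1)$. It is therefore drawable in each of the three senses of Lemma 5.

**Completing the proof.** Sum over the shifts and discard constant maps. The resulting combination $M$ agrees with $P^*$ up to $\varepsilon^N$, except on pairs at distance at most $\sqrt p\,\varepsilon$, where the error is $O(\varepsilon)$. Take $N\ge r+2$. By (R), $\|M_x-P^*_x\|^2=O(\varepsilon^{r+2})$ for every $x$. The rows of $P^*$, and hence those of $M$, have norms bounded below. Consequently
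$$\mathcal L(M)=O(\varepsilon^{r+2})=O(H^{-\alpha}),$$
and $\kappa(M)$ is at most a constant times the square of the cost.

For Theorem 3, use part (a) of Lemma 5 if $\gamma=0$. Otherwise use part (b) with $B=H^{\gamma/(1+\gamma)}$. The number of candidates is at most $H^{1/(1+\gamma)}\varepsilon^{-C\tau_0}$. Choose the largest $J$ for which this is at most $K$. Then $H\le K^{1+\gamma}$, which ensures $\varepsilon\ge t_0$. Also
$$H\ge K^{1+\gamma-C'\tau_0},\qquad\kappa(M)\le K^{\gamma+C'\tau_0}$$
for large $K$, with $C'=C'(p,r,\gamma)$. Taking $\tau_0$ small proves Theorem 3.

For Theorem 4, use part (c), and choose the largest $J$ with $H^{2/3}\varepsilon^{-C\tau_0}\le K$. Then $K^{3/2-C'\tau_0}\le H\le K^{3/2}$, and the conclusion follows in the same way. ∎

### A.5 Proof of Auxiliary Lemmas

**Proof of Lemma 1.** We work on $L^2(S,\mu)$. Consider the positive semidefinite matrix
$$\Gamma(x,y)=\int_1^2\exp(-s|x-y|^2/\varepsilon^2)\,ds,\qquad x,y\in S.$$
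The upper bound in (R) and Schur's test give $\|\Gamma\|\le C\varepsilon^r$.

By the lower bound in (R), a maximal set of samples at mutual distances greater than $2\varepsilon$ has at most $A\varepsilon^{-r}$ elements. So $S$ splits into at most that many parts of diameter at most $4\varepsilon$. Within each part $\Gamma\ge e^{-32}$. The Cauchy–Schwarz inequality then gives $\|\Gamma\|_{HS}^2\ge c\beta^2\varepsilon^r$.

Let $\Pi$ project orthogonally onto the complement of the span of $1_S$ and the range of $Q$. Put $T=\Pi\Gamma\Pi$. For small $c_0$,
$$\|T\|_{HS}\ge\|\Gamma\|_{HS}-2(\operatorname{rank}Q+1)^{1/2}\|\Gamma\|\ge c\beta\varepsilon^{r/2}.\tag{A.9}$$

Next use the identity
$$|x-y|=\frac1{2\sqrt\pi}\int_0^\infty\big(1-e^{-s|x-y|^2}\big)s^{-3/2}\,ds .$$
The projection $\Pi$ removes the constant term, and every Gaussian kernel is positive semidefinite. Keeping only $s\in[\varepsilon^{-2},2\varepsilon^{-2}]$ gives $-\Pi P^*\Pi\succeq c\varepsilon T$. Since $T\succeq0$, it follows that
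$$-\operatorname{tr}(TP^*)\ge c\varepsilon\|T\|_{HS}^2 .$$
On the other hand, $\operatorname{tr}(TQ)=0$. For small $c_0$, (A.9) also gives
$$|\operatorname{tr}(TR)|\le C\varepsilon^r\|R\|_*\le\tfrac12c\varepsilon\|T\|_{HS}^2.$$
Hence
$$\|T\|_{HS}\,\|P^*1_{S\times S}-Q-R\|_{HS}\ge\tfrac12c\varepsilon\|T\|_{HS}^2 .$$
Applying (A.9) once more proves the lemma. ∎

**Proof of Lemma 2.** By Schoenberg (1938), there is a map $\Phi$ from Euclidean space to a Hilbert space with $\|\Phi(z)-\Phi(z')\|^2=|z-z'|$. Put $v(x)=\Phi(u(x))-\Phi(\pi(x))$, so that $\|v(x)\|^2=e(x)$. Expanding the squares gives
$$|u(x)-u(y)|=|\pi(x)-u(y)|+\big\{|u(x)-\pi(y)|-|\pi(x)-\pi(y)|\big\}-2\langle v(x),v(y)\rangle .$$
The first term has at most $N$ distinct rows, and the second has at most $N$ distinct columns. Their ranks remain at most $N$ after multiplication by $f(x)g(y)$. The matrix $\langle f(x)v(x),g(y)v(y)\rangle$ is a product of two operators with Hilbert–Schmidt norms $\|f\sqrt e\|$ and $\|g\sqrt e\|$. The product of these norms bounds its nuclear norm. ∎

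**Proof of Lemma 3.** For part 1, take the first $O(J)$ binary digits of each function $g_\chi$, and multiply by $1[\chi(x)=\chi]$.

For part 2, write $f_l=f_l^+-f_l^-$ and use
$$\nu+\sum_lf_l1_{E_l}=\sum_lf_l^+1_{E_l}+\sum_lf_l^-1_{X\setminus E_l}+\Big(\nu-\sum_lf_l^-\Big)1_X .$$

For part 3, note that the Euclidean norm is homogeneous, and analytic near the unit sphere. By Cauchy's estimates there is $B_p\ge1$ such that, for $|\zeta|\ge\varrho$ and $|\xi|\le\varrho/(4B_p)$,
$$|\xi-\zeta|-|\zeta|=\sum_{|\mathbf i|\ge1}\xi^{\mathbf i}c_{\mathbf i}(\zeta),\qquad\sum_{|\mathbf i|=k}\ \sup_{|\zeta|\ge\varrho}|c_{\mathbf i}(\zeta)|\le B_p^k\varrho^{1-k},$$
where $\mathbf i$ runs over multi-indices. Take $D_p=4B_p$ and $\varrho=D_p\rho$. The terms of degree $k$ then have total size at most $4^{-k}\varrho$. Truncate at degree $O(J)$, which leaves $O(J^p)$ monomials.

For each monomial, expand the positive and negative parts of $c_{\mathbf i}(\zeta_{\chi(x)}(y))$ by part 1, setting this function to zero where $|\zeta_{\chi(x)}(y)|<\varrho$. The resulting expansion has norm at most $2\varrho\sum_{k\ge1}4^{-k}\le D_p\rho$. ∎
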